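# CROSS-VALIDATED CHOICE OF THE KERNEL IN NONPARAMETRIC REGRESSION FUNCTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

Keywords and Phrases: nonparametric regression, Nadaraya–Watson estimator, kernel selection, cross-validation, asymptotic optimality

AMS subject classifications: Primary 62G08, Secondary 62G20

## ABSTRACT

Härdle and Marron showed that cross-validation finds an asymptotically optimal bandwidth for a given kernel. Here the same criterion is shown to find the shape of the kernel as well. The candidates are signed combinations of translates of a base kernel, subject to mild bounds on scale, support and total mass. For bounded errors, cross-validation is almost surely asymptotically optimal when the number of free coefficients, plus $\log n$, is of smaller order than $\int K^2$. An example shows that "smaller order" cannot be replaced by any fixed multiple, however small. For errors with $q>2$ moments the condition carries an extra factor $n^{1/q}$. Near the region of interest, the design density is assumed positive and Hölder continuous, and the regression function and the nonzero conditional variance need only be bounded.

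## 1. INTRODUCTION

This paper extends the optimality theorem of Härdle and Marron for the Nadaraya–Watson estimator. The single bandwidth of that theorem is replaced by a kernel whose number of free parameters may grow like a power of the sample size.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, and let $X$ have density $f$. Put
$$m(x)=E[Y|X=x],\qquad \epsilon=Y-m(X),\qquad V(x)=E[\epsilon^2|X=x].$$
The bandwidth will be absorbed into the kernel $K$, so that the estimator of Nadaraya (1964) and Watson (1964) reads
$$m_K(x)=\sum_{i=1}^nK(x-X_i)Y_i\Big/\sum_{i=1}^nK(x-X_i).$$
Let $m_{K,j}$ be the estimator with observation $j$ removed from both sums. For a weight function $w$, define
$$\mathrm{CV}(K)=n^{-1}\sum_{j=1}^n[Y_j-m_{K,j}(X_j)]^2w(X_j),\qquad \mathrm{RSS}=n^{-1}\sum_{j=1}^n\epsilon_j^2w(X_j),$$
$$\mathrm{ISE}(K)=\int[m_K(x)-m(x)]^2w(x)f(x)\,dx .$$
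A ratio with zero denominator is taken to be zero.

In their preprint, Härdle and Marron take $d=1$ and $K=h^{-1}\varphi(\cdot/h)$ with $\varphi$ fixed. Their Theorem 2 says that $\mathrm{CV}-\mathrm{RSS}$ is asymptotically equivalent to a version of the mean integrated square error. The published version, Härdle and Marron (1985), proves almost sure optimality in $\mathbb R^d$, for Hölder continuous $m$ and $f$ and bounded conditional moments of all orders. In both, the benchmark is the best bandwidth *for the given* $\varphi$. Hence the resulting answer to Question 3 of Stone (1982) stops at the order of $\varphi$, and the constant attained is only as good as $\varphi$ allows.

Here cross-validation is run over the kernels
$$K_a(u)=\sum_{k\in\{-R,\dots,R\}^d}a_k\,h^{-d}\varphi(u/h-k). \tag{1.1}$$
The data choose $h$, $R$ and all of the $D=(2R+1)^d$ real coefficients $a_k$. No symmetry, monotonicity, sign or vanishing moment condition is imposed. If $\varphi$ is a B-spline, (1.1) is an arbitrary compactly supported spline with mesh $h$. The case $R=0$ is bandwidth selection.

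The closest earlier results concern density estimation, where the estimator is linear in $K$. There Stone (1984) treats the bandwidth without smoothness assumptions, and Hall and Marron (1988) cross-validate the order of the kernel. Dalelane (2005) cross-validates over univariate kernels with monotone Fourier transform and deduces sharp minimax adaptation. Lerasle, Magalhães and Reynaud-Bouret (2016) select from finite collections of kernels.

In regression, Halconruy and Marie (2020) use a penalized criterion to select from at most $n$ kernels, separately for the numerator and the denominator. Their bound for the ratio does not have leading constant one. Harchaoui, Juditsky, Nemirovski and Ostrovskii (2018) fit a whole convolution filter to a signal observed on a regular grid. No earlier optimality theorem seems to be available for the cross-validated Nadaraya–Watson estimator over signed kernels with a growing number of parameters.

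Section 2 defines the error criterion. Section 3 states the theorems and applies them to Stone's question. Sections 4 to 6 contain the proofs.

## 2. AN ERROR CRITERION FOR $m_K$

Moments of $m_K$ need not exist, so the error is linearized, as in the work of Härdle and Marron. Write $U_i=(X_i,Y_i)$ and
$$g_a(x,U_i)=K_a(x-X_i)[Y_i-m(x)],\qquad B_a(x)=Eg_a(x,U_1),$$
$$Z_a(x)=n^{-1}\sum_ig_a(x,U_i),\qquad \hat f_a(x)=n^{-1}\sum_iK_a(x-X_i).$$
These are linear in $a$, and $m_K-m=Z_a/\hat f_a$ for $K=K_a$. With the notation $\langle g\rangle=\int g\,wf^{-1}dx$, the criterion is
$$M(K)=E\langle Z_a^2\rangle=n^{-1}M_1+(1-n^{-1})M_2, \tag{2.1}$$
where $M_1=E\langle g_a(\cdot,U_1)^2\rangle$ and $M_2=\langle B_a^2\rangle\le M_1$. Note that $M_1=\int K(u)^2\psi(u)\,du$, where
$$\psi(u)=\int\{V(x-u)+[m(x-u)-m(x)]^2\}f(x-u)\,w(x)f(x)^{-1}dx .$$
Under (A.1) and (A.2) below, continuity of translation in $L^1$ gives $\psi(u)\to\int Vw$ as $u\to0$. Hence, uniformly over kernels whose supports shrink to the origin,
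$$M(K)=(1+o(1))\Big\{n^{-1}\|K\|_2^2\int Vw+\int B_a^2\,wf^{-1}\Big\}. \tag{2.2}$$
For $d=1$, $R=0$ and $w=1_{[0,1]}$, this is the expansion (2.7) of MISE\* in the preprint. Dropping the term of $\psi$ that involves $m$ also gives, for such kernels,
$$M(K)\ge c\,n^{-1}\|K\|_2^2, \tag{2.3}$$
with $c>0$ independent of $m$.

## 3. ASSUMPTIONS AND THEOREMS

Let $0\le w\le1$ be measurable and vanish outside a compact set $I$. Let $G$ be a compact neighborhood of $I$. The assumptions are as follows.

**(A.1)** $f$ is positive and Hölder continuous on $G$.

**(A.2)** $m$ and $V$ are bounded on $G$, and $\int Vw>0$.

**(A.3)** $\tau_n\ge1$ is nondecreasing and $\sum_nP[|\epsilon|>\tau_n,\,X\in G]<\infty$.

**(A.4)** $\varphi$ is Hölder continuous on $\mathbb R^d$, has compact support and has integral one.

**(A.5)** $0<\eta_n\to0$ and $1\le\Lambda_n=O(\log(1/\eta_n))$.

In (A.3), $\tau_n$ may be constant for bounded errors. It may be $1+\log^2n$ if $\epsilon$ has an exponential moment, and $n^{1/q}$ if $E|\epsilon|^q<\infty$. The sequence $\eta_n$ may tend to zero arbitrarily slowly.

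Let $\mathcal K_n^+$ be the set of kernels (1.1), each taken with its representation $(h,R,a)$, for which
$$(R+1)h\le\eta_n,\qquad nh^d\ge\tau_n\eta_n^{-1}\log n, \tag{3.1}$$
$$\sum_ka_k=1,\qquad |a|_1:=\sum_k|a_k|\le\Lambda_n . \tag{3.2}$$
Let $\mathcal K_n$ be the subset on which
$$\tau_n(D+\log n)\le\eta_n\|K\|_2^2 . \tag{3.3}$$
None of these conditions involves $m$ or $f$.

**Theorem 1:** *Assume (A.1)–(A.5), and put*
$$Q(K)=M(K)+\frac{\tau_n(D+\log n)}{n\eta_n}.$$
*Then, almost surely,*
$$\sup_{K\in\mathcal K_n^+}\frac{|\mathrm{CV}(K)-\mathrm{RSS}-M(K)|+|\mathrm{ISE}(K)-M(K)|}{Q(K)}\to0 .$$

A *cross-validated choice* from a set of kernels is any measurable $\hat K$ in the set that minimizes CV to within $1/n$.

**Theorem 2:** *Assume (A.1)–(A.5). Almost surely, uniformly over $K\in\mathcal K_n$,*
$$\mathrm{CV}(K)=\mathrm{RSS}+M(K)+o(M(K)).$$
*If $\hat K$ is a cross-validated choice from a nonempty set $\mathcal L_n\subset\mathcal K_n$, then almost surely*
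$$\frac{\mathrm{ISE}(\hat K)}{\inf_{\mathcal L_n}\mathrm{ISE}}\to1,\qquad \frac{M(\hat K)}{\inf_{\mathcal L_n}M}\to1 .$$
*With the law of $(X,\epsilon)$ fixed, the convergences in Theorems 1 and 2 also hold in probability uniformly over any set of functions $m$ with a common bound on $G$.*

The next theorem shows that $\eta_n$ in (3.3) cannot be replaced by a positive constant.

**Theorem 3:** *Let $d=1$ and $w=1_{[0,1]}$. Let $X$ be uniform on $[-1,2]$, and let $Y$ be a symmetric random sign independent of $X$. Let $\varphi\ge0$ satisfy (A.4) and vanish outside $[-\frac12,\frac12]$. Take $\tau_n=\Lambda_n=1$ and $\eta_n=n^{-1/5}$. For every $c\in(0,1]$ there are $\delta_0>0$ and, for large $n$, finite sets $\mathcal L_n\subset\mathcal K_n^+$ on which*
$$D+\log n\le c\|K\|_2^2,$$
*such that every cross-validated choice from $\mathcal L_n$ satisfies*
$$\liminf_{n\to\infty}P\big[M(\hat K)\ge(1+\delta_0)\min_{\mathcal L_n}M\big]>0 .$$

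Consider first what Theorem 2 says for $R=0$. If $E|\epsilon|^q<\infty$ for some $q>2$, it gives almost sure optimality of the cross-validated bandwidth over
$$n^{1/q}\log^2n\le h^{-d}\le n^{1-1/q}/\log^2n .$$
For large $q$ this contains the range used by Härdle and Marron (1985). Thus, under (A.1), (A.2) and (A.4), their conclusion holds with finitely many moments and without continuity of $m$.

To see what is gained by $R>0$, suppose that (A.3) holds with $\tau_n=n^{o(1)}$. Take $\eta_n=1/\log n$ and $\Lambda_n=\max(1,\log\log n)$, and let $\hat K$ be a cross-validated choice from $\mathcal K_n$. Both corollaries concern this $\hat K$, under (A.1), (A.2) and (A.4), with the law of $(X,\epsilon)$ fixed.

**Corollary 1:** *Let $p>0$, let $f$ be Hölder smooth of order $p$ on $G$, and let $\Theta$ be a ball in the Hölder space of order $p$ on $G$. Then, for some $C$,*
$$\sup_{m\in\Theta}P[\mathrm{ISE}(\hat K)>Cn^{-2p/(2p+d)}]\to0 .$$

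So one estimator attains Stone's rate for every $p>0$, whatever the order of $\varphi$. As in the preprint, $f$ has to be as smooth as $m$.

**Corollary 2:** *Let $d=1$, $w=1_{[0,1]}$ and $\varphi(u)=(1-|u|)_+$. Let $f$ equal a constant $f_0$ on $G$, and put $\sigma^2=\int_0^1V$. For $p,L,C_0>0$, let $\Theta$ consist of the functions on $\mathbb R$ with*
$$\|m\|_\infty+\|m\|_2\le C_0,\qquad (2\pi)^{-1}\int|\omega|^{2p}|\mathcal Fm(\omega)|^2d\omega\le L,$$
*where $\mathcal Fm(\omega)=\int e^{-i\omega x}m(x)dx$. Then, for every $\delta>0$,*
$$\sup_{m\in\Theta}P\Big[\mathrm{ISE}(\hat K)>(1+\delta)\{(2p+1)f_0L\}^{\frac1{2p+1}}\Big\{\frac{p\sigma^2}{\pi(p+1)n}\Big\}^{\frac{2p}{2p+1}}\Big]\to0 .$$

The constant here is that of Pinsker (1980). These rates and this constant are known for other estimators; see, for example, Efromovich (1996). The point of the corollaries is that ordinary cross-validation of the Nadaraya–Watson estimator reaches them. The step from kernel selection to Pinsker's constant is the one taken for densities by Dalelane (2005).

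Some limits of the results should be noted.

- Theorem 3 shows sharpness in the worst case for bounded errors. The factor $\tau_n$ and the term $\log n$ in (3.3) are not claimed to be necessary.
- The preprint admits bandwidths that tend to zero too slowly to satisfy (3.3). These are covered only by Theorem 1, with its additive term. On the other hand, the probability bounds of the preprint are derived for one $h$ at a time, while here the supremum is inside the probability.
- The variant of the estimator with known $f$ is not treated.

## 4. PROOF OF THEOREM 1

The index $n$ is dropped from $\tau,\eta,\Lambda$, and $n$ is taken large. It may be assumed that $\mathcal K_n^+$ is nonempty. Then $h,\eta\ge1/n$ and $\tau\le n$. Constants $C$ may change from line to line, and they depend on $m$ only through $\sup_G|m|$. The notation $A\lesssim B$ means $A\le C\Lambda^CB$. By (A.5), $\Lambda^C\eta^\gamma\to0$ for all $C,\gamma>0$.

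For a random variable $W$, put $\|W\|_*=(E|W|^{\log n})^{1/\log n}$. Markov's inequality gives
$$P[|W|>e^2\|W\|_*]\le n^{-2}. \tag{4.1}$$
Conversely, if $P[|W|>u]\le n^{-u}$ for all $u\ge1$, then integration of the tail gives $\|W\|_*\le2$.

Until the last step of the proof, assume that
$$|\epsilon|\le C\tau\quad\text{on }\{X\in G\}. \tag{4.2}$$
The condition $\int Vw>0$ is not used before that step. Only observations with $X_i\in G$ enter the sums below. Let $Z_{a,j}$ and $\hat f_{a,j}$ be $Z_a(X_j)$ and $\hat f_a(X_j)$ computed as averages over the $n-1$ indices $i\ne j$.

### Local averages

Partition $\mathbb R^d$ into cubes of side $h_0=(\tau\log n/(n\eta))^{1/d}$. For a fixed subsample of size $\nu\in[n/4,n]$, define
$$\Xi=1+\max_{\text{cubes }J\subset G}\ (\nu h_0^d)^{-1}\sum_i(1+|\epsilon_i|)1_{\{X_i\in J\}} .$$

**Lemma 1:** *(i) $\|\Xi\|_*\le C$. For all $(h,R)$ satisfying (3.1), all $a\in\mathbb R^D$ and all $x\in I$,*
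$$\nu^{-1}\sum_i|g_a(x,U_i)|\le C|a|_1\Xi .$$
*(ii) There are $\gamma>0$ and an event $\Omega_0$, determined by $X_1,\dots,X_n$ and of probability at least $1-n^{-2}$, on which, for all such $h,R,a,x$,*
$$\Big|\hat f_a(x)-f(x)\sum_ka_k\Big|\le C|a|_1\eta^\gamma . \tag{4.3}$$
*The same bound holds for $\hat f_{a,j}$ with $x=X_j\in I$.*

**Proof of Lemma 1**

The sum over one cube has mean and variance at most $C\nu h_0^d$, and its terms are at most $C\tau$. There are at most $Cn$ cubes, and $\nu h_0^d/\tau\ge\log n/(4\eta)$. Bernstein's inequality therefore gives $P[\Xi>Cu]\le n^{-u}$ for $u\ge1$. Each translate in (1.1) is bounded by $Ch^{-d}$, and its support meets at most $C(h/h_0)^d$ cubes. This proves (i).

For (ii), consider $n^{-1}\sum_ih^{-d}\varphi((y-X_i)/h)$ for $h_0\le h\le\eta$ and $y$ within distance $\eta\sqrt d$ of $I$. By Bernstein's inequality, with probability at least $1-n^{-2}$ it is within $C\eta^{1/2}$ of its mean at every point $(y,h)$ of a grid of mesh $n^{-C}$. Hölder continuity of $\varphi$ extends this to all $(y,h)$. For $y=x-hk$ the mean is within $C\eta^\gamma$ of $f(x)$, where $\gamma\le\frac12$ is a Hölder exponent of $f$. Removing one observation changes the average by $O(1/(nh^d))=O(\eta)$. Multiplying by $a_k$ and summing gives (ii). ∎

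### A maximal inequality

Fix $\lambda\in[\eta,1]$. Let $\mathcal S$ be a set of at most $n^C$ triples $s=(h,R,r)$ satisfying (3.1) and
$$\tau(D+\log n)\le\lambda nr . \tag{4.4}$$
Since $M(K_a)$ is a nonnegative quadratic form in $a$,
$$\|a\|_s=\max\Big\{\frac{|a|_1}{\Lambda},\ \Big(\frac{M(K_a)+n^{-1}\|K_a\|_2^2}{r}\Big)^{1/2}\Big\}$$
is a norm on $\mathbb R^D$. Let $\mathcal B_s$ be its unit ball. The norm depends on the unknown $m$, but the covering numbers of a unit ball are bounded in terms of the dimension alone. This is why no smoothness of $m$ is needed. The next lemma is a standard chaining bound, of the kind used by Birgé and Massart (1998).

**Lemma 2:** *Let $\mathcal A_s\subset\mathcal B_s$ and $n/4\le\nu\le n$. For each $s$, let $\xi_1,\dots,\xi_\nu$ be independent random functions on $\mathcal A_s$ such that, for all $a,a'\in\mathcal A_s$,*
$$\nu^{-1}\sum_iE[\xi_i(a)-\xi_i(a')]^2\le\alpha^2\tau r\|a-a'\|_s^2,\qquad|\xi_i(a)-\xi_i(a')|\le\beta\tau\|a-a'\|_s,$$
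$$\nu^{-1}\sum_iE\xi_i(a)^2\le\alpha^2\tau r,\qquad|\xi_i(a)|\le\beta\tau. \tag{4.5}$$
*Then*
$$\Big\|\max_s\sup_{a\in\mathcal A_s}\frac1{r\nu}\Big|\sum_i[\xi_i(a)-E\xi_i(a)]\Big|\,\Big\|_*\le C(\alpha+\beta)\lambda^{1/2}.$$

**Proof of Lemma 2**

A maximal $2^{-l}$-separated subset of $\mathcal A_s$ has at most $(1+2^{l+1})^D$ points. Let $\pi_la$ be a point of it nearest to $a$, and write
$$\xi_i(a)=\xi_i(\pi_0a)+\sum_{l\ge1}[\xi_i(\pi_la)-\xi_i(\pi_{l-1}a)].$$
There are at most $e^{C(l+1)D}$ different terms at level $l$, and $\|\pi_la-\pi_{l-1}a\|_s\le3\cdot2^{-l}$.

Let $u\ge1$ and $x_l=C'u(l+1)(D+\log n)$. By Bernstein's inequality and (4.4), except with probability $2e^{-x_l}$, the centered average of a given term at level $l$ is at most
$$C2^{-l}\{\alpha(\tau rx_l/n)^{1/2}+\beta\tau x_l/n\}\le C2^{-l}(l+1)\,u\,r(\alpha+\beta)\lambda^{1/2}$$
in absolute value. For large $C'$, the exceptional probabilities over all terms, levels and $s$ sum to at most $n^{-u}$. Summing the bounds over $l$ completes the proof. ∎

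Suppose that $\xi_i(b,b')$ is bilinear and satisfies the two bounds (4.5) for $b,b'\in\mathcal B_s$. Then Lemma 2 applies to $\xi_i(a,a)$ with constants $2\alpha$ and $2\beta$, because
$$\xi_i(a,a)-\xi_i(a',a')=\xi_i(a-a',a)+\xi_i(a',a-a').$$

### The quadratic terms

For a process $T$ indexed by $(s,a)$, write $[T]=\max_s\sup_{a\in\mathcal B_s}|T|/r$. Define
$$F(a)=\langle Z_a^2\rangle,\qquad A(a)=n^{-1}\sum_jZ_{a,j}^2\,\rho(X_j),\qquad\rho=wf^{-2}.$$

**Lemma 3:** $\ \|[F-M]\|_*+\|[A-M]\|_*\lesssim\lambda^{1/2}$.

**Proof of Lemma 3**

Expanding the squares gives
$$F=\frac{F_1}n+\frac{n-1}nF_2,\qquad A=\frac{A_1}{n-1}+\frac{n-2}{n-1}A_2 .$$
Here $F_1,F_2,A_1,A_2$ are the averages, over distinct indices, of
$$\langle g_a(\cdot,U_i)^2\rangle,\quad\langle g_a(\cdot,U_i)g_a(\cdot,U_l)\rangle,\quad\rho(X_j)g_a(X_j,U_i)^2,\quad\rho(X_j)g_a(X_j,U_i)g_a(X_j,U_l).$$
Their means are $M_1,M_2,M_1,M_2$. On $\mathcal B_s$,
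$$|EA-M|=\frac{M_1-M_2}{n(n-1)}\le\frac r{n-1}\le Cr\lambda^{1/2}.$$

Now use the averaging device of Hoeffding (1963). Take three disjoint blocks of $\nu=\lfloor n/3\rfloor$ observations. Let $Z^{(1)}_a,Z^{(2)}_a$ and $\Xi_1,\Xi_2$ be computed from blocks 1 and 2. Put
$$H_a(x)=\nu^{-1}\sum_{i\in\text{block }1}g_a(x,U_i)^2,\qquad\langle g\rangle'=\nu^{-1}\sum_{j\in\text{block }3}g(X_j)\rho(X_j).$$
Then $F_1,F_2,A_1,A_2$ are the averages, over all permutations of the sample, of
$$\langle H_a\rangle,\qquad\langle Z_a^{(1)}Z_a^{(2)}\rangle,\qquad\langle H_a\rangle',\qquad\langle Z_a^{(1)}Z_a^{(2)}\rangle'.$$
By the triangle inequality, it suffices to bound the deviations of these four statistics from their means.

Put $\Delta=1+\|[F]\|_*$, which is finite by (4.2), and $\Delta_2=[\langle(Z^{(2)})^2\rangle]$. Note that
$$Z_a^{(2)}=(n/\nu)E[Z_a\mid\text{block }2]-(n/\nu-1)B_a,$$
and that $\langle B_a^2\rangle\le r$ on $\mathcal B_s$. Jensen's inequality therefore gives $\|\Delta_2\|_*\le C\Delta$.

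Lemma 2 is now applied to four bilinear forms. Throughout, $b,b'\in\mathcal B_s$, so that
$$\|K_b\|_1\lesssim1,\qquad\|K_b\|_\infty\lesssim h^{-d},\qquad\|K_b\|_2^2\le nr.$$

(a) Let $\xi_i=n^{-1}\langle g_b(\cdot,U_i)g_{b'}(\cdot,U_i)\rangle$. Then
$$|\xi_i|\le Cn^{-1}(1+|\epsilon_i|)^21_{\{X_i\in G\}}\|K_b\|_2\|K_{b'}\|_2.$$
Hence $|\xi_i|\lesssim\tau^2/(nh^d)\le\tau$ and $E|\xi_i|\le Cr$, so that $E\xi_i^2\lesssim\tau r$. It follows that
$$\|[n^{-1}(\langle H\rangle-M_1)]\|_*\lesssim\lambda^{1/2}.$$

(b) Write
$$\langle Z^{(1)}Z^{(2)}\rangle-M_2=\langle(Z^{(1)}-B)Z^{(2)}\rangle+\langle(Z^{(2)}-B)B\rangle.$$
For the first term, condition on block 2 and let $\xi_i=\langle g_b(\cdot,U_i)Z_{b'}^{(2)}\rangle$ for $i$ in block 1. Then
$$|\xi_i|\le C(1+|\epsilon_i|)\int|K_b(x-X_i)|\,|Z_{b'}^{(2)}(x)|\,w(x)\,dx .$$
Lemma 1 gives $|\xi_i|\lesssim\tau\Xi_2$. Since $V$ and $f$ are bounded on $G$, Young's convolution inequality gives $E\xi_i^2\lesssim r\Delta_2$. The second term is treated in the same way, using $|B_{b'}|\lesssim1$ and $\langle B_{b'}^2\rangle\le r$. Hence
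$$\|[\langle Z^{(1)}Z^{(2)}\rangle-M_2]\|_*\lesssim(\lambda\Delta)^{1/2}.$$

By (a) and (b), $\|[F-M]\|_*\lesssim(\lambda\Delta)^{1/2}$. Since $[M]\le1$, this implies $\Delta\lesssim\Delta^{1/2}$, and so $\Delta\lesssim1$. The assertion about $F$ follows.

(c) Condition on blocks 1 and 2, and let $\xi_j=\rho(X_j)Z_b^{(1)}(X_j)Z_{b'}^{(2)}(X_j)$ for $j$ in block 3. Then $|\xi_j|\lesssim\Xi_1\Xi_2$ and $E\xi_j^2\lesssim\Xi_1^2\Delta_2r$. As $\Xi_1$ is independent of $(\Xi_2,\Delta_2)$,
$$\|[\langle Z^{(1)}Z^{(2)}\rangle'-\langle Z^{(1)}Z^{(2)}\rangle]\|_*\lesssim\lambda^{1/2}.$$

(d) Condition on block 1, and for $j$ in block 3 let
$$\xi_j=(n\nu)^{-1}\rho(X_j)\sum_{i\in\text{block }1}g_b(X_j,U_i)g_{b'}(X_j,U_i).$$
Since $|g_b|\lesssim\tau h^{-d}\le n$, Lemma 1 gives $|\xi_j|\lesssim\Xi_1$. The Cauchy–Schwarz inequality and the bound $(1+|\epsilon_i|)^2\le C\tau(1+|\epsilon_i|)$ give $E|\xi_j|\le Cr\tau\Xi_1$. Thus $E\xi_j^2\lesssim\tau r\Xi_1^2$, and
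$$\|[n^{-1}(\langle H\rangle'-\langle H\rangle)]\|_*\lesssim\lambda^{1/2}.$$

Together, (a)–(d) prove the assertion about $A$. ∎

### The cross term

In the cross term the random denominator cannot simply be replaced by $f$, because that term is small only through cancellation. The denominator is therefore kept inside the chaining.

**Lemma 4:** *Let $\mathcal A_s\subset\mathcal B_s$. For each $s$ and $a\in\mathcal A_s$, let $\kappa_j(a)$ be functions of $X_1,\dots,X_n$ with*
$$|\kappa_j(a)|\le\Gamma,\qquad|\kappa_j(a)-\kappa_j(a')|\le\Gamma\|a-a'\|_s,$$
*where $\Gamma$ is nonrandom. Put $T(a)=n^{-1}\sum_jw(X_j)\epsilon_jZ_{a,j}\kappa_j(a)$. Then, with suprema taken over $\mathcal A_s$,*
$$\|[T]\|_*\lesssim\Gamma\lambda^{1/2}.$$

**Proof of Lemma 4**

The following decoupling inequality is used (de la Peña and Giné, 1999, Theorem 3.1.1). Let $\epsilon_i$ be independent variables, and let $(\epsilon_i')$ be an independent copy of the sequence. Let $H_{ji}$ be bounded measurable functions with values in a separable Banach space. Then, for $t\ge1$ and an absolute constant $C$,
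$$E\Big\|\sum_{i\ne j}H_{ji}(\epsilon_j,\epsilon_i)\Big\|^t\le C^tE\Big\|\sum_{i\ne j}H_{ji}(\epsilon_j,\epsilon_i')\Big\|^t .$$

Condition on the $X_i$, and let $(\epsilon_i')$ be a conditionally independent copy of $(\epsilon_i)$. Let $Z'_{a,j}$, $A'$ and $\Xi'$ be computed from the responses $m(X_i)+\epsilon_i'$. Let $T'$ be $T$ with $Z'_{a,j}$ in place of $Z_{a,j}$.

Splitting $Y_i-m(X_j)$ into $m(X_i)-m(X_j)$ and $\epsilon_i$ gives $T=T_1+T_2$ and $T'=T_1+T_2'$. Here $T_1$ is the conditional mean of $T'$ given the original sample, and $T_2'$ is the decoupled form of $T_2$. Jensen's inequality and decoupling yield $\|[T]\|_*\le C\|[T']\|_*$.

Given all $X_i$ and $\epsilon_i'$, the summands of $T'$ are independent and centered. Their increments are
$$w(X_j)\epsilon_j\{Z'_{a-a',j}\kappa_j(a)+Z'_{a',j}(\kappa_j(a)-\kappa_j(a'))\}.$$
So Lemma 2 applies with $\alpha\le C\Gamma[A']^{1/2}$ and $\beta\lesssim\Gamma\Xi'$. The primed sample has the same law as the original one. Lemmas 1 and 3 therefore give $\|\Xi'\|_*+\|[A']\|_*\lesssim1$. ∎

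### Conclusion under (4.2)

Take $\lambda=\eta$. Let $h$ run through a grid of mesh $n^{-C}$ starting at $h_0$, and let $R$ take all values allowed by (3.1). Let
$$r=2^i\tau(D+\log n)/(n\eta),\qquad0\le i\le C\log n.$$
Put $\mathcal A_s=\{a\in\mathcal B_s:\sum a_k=1\}$ and $Q^+=Q+n^{-1}\|K\|_2^2$. On $\mathcal K_n^+$ one has $M+n^{-1}\|K\|_2^2\lesssim1$. Hence every $K\in\mathcal K_n^+$ with $h$ on the grid belongs to some $\mathcal A_s$ with $r\le2Q^+(K)$.

On $\Omega_0$, (4.3) gives
$$\mathrm{ISE}=(1+O(\Lambda\eta^\gamma))F,\qquad\mathrm{CV}-\mathrm{RSS}=(1+O(\Lambda\eta^\gamma))A-2T. \tag{4.6}$$
Here $T$ is as in Lemma 4, with $\kappa_j(a)=1/\hat f_{a,j}$ on $\Omega_0\cap\{X_j\in I\}$ and $\kappa_j(a)=0$ otherwise. By (4.3) one can take $\Gamma\lesssim1$. Lemmas 3 and 4 and (4.1) now show that, with probability at least $1-Cn^{-2}$, simultaneously for these $K$,
$$|\mathrm{CV}-\mathrm{RSS}-M|+|\mathrm{ISE}-M|\lesssim\eta^\gamma Q^+ . \tag{4.7}$$

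For a general $K\in\mathcal K_n^+$, round $h$ down to the grid and keep $R$ and $a$. This preserves (3.1). If the exponent of the mesh is large enough, (A.4) shows that $K$ changes by at most $n^{-10}$ in supremum norm. On $\Omega_0$ the denominators are bounded away from zero. Moreover $|g_a|\lesssim n$, and the responses involved are $O(n)$. So CV, ISE, $M$ and $Q^+$ change by $O(n^{-2})$. Since $Q^+\ge1/n$, (4.7) extends to all of $\mathcal K_n^+$.

### Removal of (4.2)

Put
$$\epsilon^\circ=\epsilon1_{\{|\epsilon|>\tau_n,\,X\in G\}},\qquad\mu(x)=E[\epsilon^\circ|X=x],\qquad\tilde Y=Y-\epsilon^\circ.$$
The response $\tilde Y$ has regression function $m-\mu$ and residual $\tilde\epsilon=\epsilon-\epsilon^\circ+\mu$. By the Cauchy–Schwarz inequality, $\mu$ is bounded and
$$E\mu(X)^2\le CP[|\epsilon|>\tau_n,\,X\in G]=o(1/n).$$
The last step holds because the terms of the series in (A.3) are nonincreasing. Also $E(\epsilon^\circ)^2\to0$.

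The modified model satisfies (4.2), and its regression function and conditional variance are bounded on $G$ uniformly in $n$. By the Borel–Cantelli lemma, almost surely (4.7) holds for it for all large $n$. Quantities of this model are marked with a tilde.

By (A.3), almost surely only finitely many $i$ have $X_i\in G$ and $|\epsilon_i|>\tau_i$, and each of them has $|\epsilon_i|\le\tau_n$ for large $n$. So eventually $\tilde Y_i=Y_i$ for all $i\le n$, and the estimators and CV agree in the two models. It remains to compare ISE, RSS and $M$.

First,
$$|\mathrm{ISE}^{1/2}-\widetilde{\mathrm{ISE}}{}^{1/2}|^2\le E\mu(X)^2=o(Q).$$

Second, eventually
$$n(\mathrm{RSS}-\widetilde{\mathrm{RSS}})=\sum_jw(X_j)[\mu(X_j)^2-2\tilde\epsilon_j\mu(X_j)].$$
The sum has bounded mean and variance, and its terms are $O(\tau)$. By Bernstein's inequality it is almost surely $O(\tau\log n)=o(nQ)$.

Third, $Z_a(x)-\tilde Z_a(x)=n^{-1}\sum_iK(x-X_i)[\epsilon_i^\circ-\mu(x)]$. Separating mean and variance, and using Young's inequality and (2.3), gives
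$$|M^{1/2}-\tilde M^{1/2}|^2\le C\Lambda^2E\mu(X)^2+Cn^{-1}\|K\|_2^2E(\epsilon^\circ)^2=o(Q).$$

These bounds are uniform over $\mathcal K_n^+$. By (2.3) they also give $\tilde Q^+\le CQ$. Theorem 1 now follows from (4.7) for the modified model. ∎

## 5. PROOF OF THEOREM 2 AND THE COROLLARIES

By (2.3) and (3.3), $Q\le CM$ and $1/n=o(M)$ uniformly on $\mathcal K_n$. Theorem 1 then shows that $\mathrm{CV}-\mathrm{RSS}$ and ISE both equal $(1+o(1))M$ uniformly on $\mathcal K_n$. Hence, uniformly over $K\in\mathcal L_n$,
$$(1+o(1))M(\hat K)=\mathrm{CV}(\hat K)-\mathrm{RSS}\le\mathrm{CV}(K)-\mathrm{RSS}+n^{-1}=(1+o(1))M(K).$$
Both ratio statements follow. The constants and probability bounds of Section 4 involve $m$ only through its bound on $G$, which gives the uniformity in $m$. ∎

For each corollary it is now enough to find one kernel in $\mathcal K_n$ for which $M$ obeys the stated bound uniformly over $\Theta$. If $R$ and $a$ are fixed with $\sum a_k=1$, and $h\asymp n^{-1/(2p+d)}$, then (3.1)–(3.3) hold for large $n$.

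**Proof of Corollary 1**

Let $\ell=\lceil p\rceil$ and $K_1=\sum a_k\varphi(\cdot-k)$, where $k\in\{0,\dots,\ell\}^d$. Since $\int\varphi=1$, the moments $\int u^\alpha K_1$ with $\alpha\in\{0,\dots,\ell\}^d$ are obtained from the sums $\sum a_kk^\alpha$ by a triangular linear map with unit diagonal. These sums can be prescribed freely, by the invertibility of Vandermonde matrices. So $a$ can be chosen to make $\int K_1=1$ and the other moments zero.

For $K=h^{-d}K_1(\cdot/h)$, Taylor's theorem applied to $u\mapsto[m(x-u)-m(x)]f(x-u)$ gives $|B_a|\le Ch^p$ on $I$. Thus $M(K)\le C(h^{2p}+n^{-1}h^{-d})$. Take $h=n^{-1/(2p+d)}$. ∎

**Proof of Corollary 2**

Put
$$v=(2\pi)^{-1}\int(1-|\omega|^p)_+^2\,d\omega=\frac{2p^2}{\pi(p+1)(2p+1)}.$$
Fix $\delta>0$. Choose a smooth, even, compactly supported function $H$ that equals 1 near 0 and satisfies
$$(1-|\omega|^p)_+\le H(\omega)\le1,\qquad(2\pi)^{-1}\int H^2<(1+\delta)v.$$

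The transform $\mathcal F\varphi(\omega)=\sin^2(\omega/2)/(\omega/2)^2$ is at most 1, and it is at least $4/\pi^2$ on $[-\pi,\pi]$. Also
$$\sum_j|\mathcal F\varphi(\omega+2\pi j)|^2=(2+\cos\omega)/3\le1.$$
For small $u>0$, let $t_u$ be the smooth $2\pi$-periodic function that equals $H(\omega/u)/\mathcal F\varphi(\omega)$ on $[-\pi,\pi]$. Then $|t_u|\le\pi^2/4$. Fix $u$ so small that
$$(2\pi)^{-1}\int_{-\pi}^\pi t_u^2<(1+\delta)uv,\qquad(\pi/u)^p\ge5.$$

Let $\ell=\lceil p\rceil$. The function $t_u$ can be approximated in $C^\ell$ by real even trigonometric polynomials $\sum a_ke^{-ik\omega}$ that have the same derivatives of orders $0,\dots,\ell-1$ at 0. To obtain them, correct the Fourier partial sums by small cosine polynomials of degree at most $\ell$. For a close enough approximation, $K_1=\sum a_k\varphi(\cdot-k)$ satisfies
$$\sum a_k=1,\qquad\|K_1\|_2^2\le(1+\delta)uv,\qquad|1-\mathcal FK_1(\omega)|\le(1+\delta)|\omega/u|^p.$$
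The last bound follows from Taylor's theorem when $|\omega|\le\pi$, and from $|1-\mathcal FK_1|\le5$ when $|\omega|>\pi$.

Take $K=h^{-1}K_1(\cdot/h)$ with $h=uz$. On $I$ one has $B_a=f_0(K*m-m)$. Translation is continuous in $L^2$ uniformly over $\Theta$, so (2.2) holds uniformly over $\Theta$. Plancherel's identity gives, as $z\to0$,
$$M(K)\le((1+\delta)^2+o(1))\{f_0Lz^{2p}+\sigma^2v/(nz)\}.$$
The expression in braces is smallest when $z^{2p+1}=\sigma^2v/(2pf_0Ln)$. Its minimum is the quantity multiplying $1+\delta$ in the corollary. Since $\delta$ is arbitrary, the proof is complete. ∎

## 6. PROOF OF THEOREM 3

Constants may now depend on $c$. Take $h=n^{-1/2}$, and choose $R$ so that $D^2h\to c/2$. Let $a^0$ have all coordinates equal to $1/D$. The translates in (1.1) do not overlap and $\|\varphi\|_2\ge1$, so
$$N:=\|K_{a^0}\|_2^2=\|\varphi\|_2^2/(hD)\asymp h^{-1/2},\qquad D+\log n\le cN$$
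for large $n$.

Let $e_k$ be the coordinate vectors. Put $b_l=e_{2l-1}-e_{2l}$ for $1\le l\le l_0=\lfloor R/2\rfloor$. For $\theta\in\{-1,1\}^{l_0}$, and a number $\delta\in(0,1)$ chosen below, define
$$b^\theta=D^{-1}\sum_l\theta_lb_l,\qquad a^\theta=a^0+\delta b^\theta .$$
Let $\mathcal L_n$ consist of $K_{a^0}$ and all the $K_{a^\theta}$. These kernels lie in $\mathcal K_n^+$ and have $\|K\|_2^2\ge N$. In the present model $M(K)=\|K\|_2^2/n$, so
$$M(K_{a^\theta})/M(K_{a^0})=1+2l_0\delta^2/D\to1+\delta^2/2 . \tag{6.1}$$
It remains to show that $\hat K\ne K_{a^0}$ with probability bounded away from zero.

Use Section 4 with $\lambda=1$ and the single triple $s=(h,R,r)$, where $r=4N/n$. The vectors $a^0$, $a^\theta$ and $b^\theta$ all lie in $\mathcal B_s$. Let $S_a$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries
$$(S_a)_{ji}=3w(X_j)K_a(X_j-X_i)/(n-1).$$
With $\epsilon$ now denoting the vector of errors, $A(a)=n^{-1}|S_a\epsilon|^2$.

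Apply Lemma 4 on $\mathcal A_s=\{a\in\mathcal B_s:\sum a_k=1\}$, with $\kappa_j(a)=1/\hat f_{a,j}-3$ on $\Omega_0\cap\{X_j\in[0,1]\}$ and zero otherwise. The coordinates of $a-a'$ sum to zero, so (4.3) allows $\Gamma=o(1)$. Together with (4.6) and Lemma 3, this gives
$$\mathrm{CV}(K_a)-\mathrm{RSS}=n^{-1}(|S_a\epsilon|^2-2\epsilon^{\mathsf T}S_a\epsilon)+o_p(r)$$
uniformly on $\mathcal A_s$. Hence, uniformly in $\theta$,
$$\mathrm{CV}(K_{a^\theta})-\mathrm{CV}(K_{a^0})=\frac\delta{nD}\sum_l\theta_lW_l+\delta^2A(b^\theta)+o_p(r), \tag{6.2}$$
where $W_l=2\epsilon^{\mathsf T}(S_{a^0}^{\mathsf T}S_{b_l}-S_{b_l})\epsilon$.

Condition on a design for which $\Omega_0$ holds, $\Xi\le C$, and at least $n/4$ points lie in $[0,1]$. This event depends only on the design, because $|\epsilon_i|=1$, and its probability tends to one.

The absolute row and column sums of $S_{a^0}$ and $S_{b_l}$ are then bounded, and so are their operator norms. The entries of $S_{a^0}$ are $O(N/n)$. In Frobenius norm it follows that
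$$\|S_{a^0}^{\mathsf T}S_{b_l}\|_F\le C\|S_{a^0}\|_F\le CN^{1/2}=o(h^{-1/2}).$$

A row of $S_{b_l}$ with $X_j\in[0,1]$ has absolute sum $2+o(1)$, by (4.3), and it has at most $Cnh$ nonzero entries. The Cauchy–Schwarz inequality gives $\|S_{b_l}\|_F^2\ge1/(Ch)$. Since $K_{b_l}$ vanishes on $(-\infty,0]$, at most one of the entries $(i,j)$ and $(j,i)$ is nonzero. Therefore the coefficients of the products $\epsilon_i\epsilon_j$, $i<j$, in $W_l$ have squares summing to at least $1/(Ch)$. Conditionally on the design,
$$(EW_l^2)^{1/2}\ge h^{-1/2}/C .$$

A polynomial $W$ of degree at most two in independent symmetric signs satisfies $(EW^4)^{1/4}\le3(EW^2)^{1/2}$ (Bonami, 1970). By Hölder's inequality, $E|W|\ge(EW^2)^{1/2}/9$. So $\bar W=\sum_l|W_l|$ satisfies
$$E\bar W\ge\tfrac19\sum_l(EW_l^2)^{1/2}\ge\tfrac19(E\bar W^2)^{1/2}.$$
By the Paley–Zygmund inequality, $\bar W\ge E\bar W/2$ with conditional probability at least $1/324$. On that event $\bar W/(nD)\ge c_1r$, where $c_1>0$ does not depend on $\delta$.

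By Lemma 3 and (4.1), $\max_\theta A(b^\theta)\le C_1r$ with probability tending to one, where $C_1$ does not depend on $\delta$ either. Take $\delta=\min\{\frac12,c_1/(2C_1)\}$, and choose $\theta$ so that $\theta_lW_l=-|W_l|$ for every $l$. With probability at least $1/324-o(1)$, the difference (6.2) is then at most $-c_1\delta r/4$, which is less than $-1/n$ for large $n$. On this event $\hat K\ne K_{a^0}$. By (6.1), the theorem holds with $\delta_0=\delta^2/4$. ∎

## REFERENCES

BIRGÉ, L. and MASSART, P. (1998). Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli* 4, 329–375.

BONAMI, A. (1970). Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier* 20, 335–402.

DALELANE, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

DE LA PEÑA, V.H. and GINÉ, E. (1999). *Decoupling: From Dependence to Independence.* Springer, New York.

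EFROMOVICH, S. (1996). On nonparametric regression for iid observations in a general setting. *Ann. Statist.* 24, 1126–1144.

HALCONRUY, H. and MARIE, N. (2020). Kernel selection in nonparametric regression. arXiv:2006.07673.

HALL, P. and MARRON, J.S. (1988). Choice of kernel order in density estimation. *Ann. Statist.* 16, 161–173.

HARCHAOUI, Z., JUDITSKY, A., NEMIROVSKI, A. and OSTROVSKII, D. (2018). Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028.

HÄRDLE, W. and MARRON, J.S. (preprint). Optimal bandwidth selection in nonparametric regression function estimation. Universität Heidelberg and University of North Carolina at Chapel Hill.

HÄRDLE, W. and MARRON, J.S. (1985). Optimal bandwidth selection in nonparametric regression function estimation. *Ann. Statist.* 13, 1465–1481.

HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

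LERASLE, M., MAGALHÃES, N. and REYNAUD-BOURET, P. (2016). Optimal kernel selection for density estimation. In *High Dimensional Probability VII*. arXiv:1511.02112.

NADARAYA, E.A. (1964). On estimating regression. *Theor. Prob. Appl.* 9, 141–142.

PINSKER, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 120–133.

STONE, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.

STONE, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12, 1285–1297.

WATSON, G.S. (1964). Smooth regression analysis. *Sankhyā Ser. A* 26, 359–372.
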